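\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pb}{\overline{\Phi}}

\title{The sharp range of Cram\'er type moderate deviations for bounded stationary sequences under polynomial $\mathbf L^\infty$ projective conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Cram\'er type moderate deviation bound, with absolute constants, for adapted stationary sequences of bounded random variables. The bound is expressed through the first two conditional moments of the partial sums at dyadic times, and it sharpens a theorem of Fan (2019). Suppose that $\E[X_k|\F_0]$ and $\E[X_kX_l|\F_0]-\E[X_kX_l]$ are $O(n^{-\beta})$ in $\mathbf L^\infty$ for $k,l\ge n$, and that the asymptotic variance is positive. If $\beta>(1+\sqrt2)/2$, the tails are then asymptotically normal in Cram\'er's full range $o(n^{1/6})$, whereas Fan's range was $o(n^{1/14}/\sqrt{\ln n})$ for $\beta\ge3/2$. The threshold $(1+\sqrt2)/2$ is exact, and for every $\beta>1/2$ we find the largest range that these assumptions guarantee. Applications to $\phi$-mixing sequences, their functions and contracting Markov chains are included.
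\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\mathbf Z}$ be a stationary sequence of centered bounded random variables, adapted to a stationary filtration $(\F_i)_{i\in\mathbf Z}$, and put
\[
S_n=\sum_{i=1}^nX_i,\qquad W_n=\frac{S_n}{\sqrt n},\qquad \sigma_n^2=\E W_n^2 .
\]
A Cram\'er type moderate deviation theorem bounds the relative error of the normal approximation to the tail of $W_n$. In particular it provides a range of $x$ on which, uniformly,
\begin{equation}\label{ratio}
\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}=1+o(1),\qquad n\to\infty .
\end{equation}
For i.i.d.\ variables, Cram\'er's theorem \cite{C38} gives the range $0\le x=o(n^{1/6})$, which cannot be enlarged when $\E X_0^3\neq0$.

Several extensions to dependent variables are available. Grama and Haeusler \cite{GH00} and Fan, Grama and Liu \cite{FGL13} treated martingales whose quadratic characteristic is uniformly close to a constant. Fan and Shao \cite{FS22} replaced this requirement by Gaussian concentration of the quadratic characteristic. For stationary sequences under $\mathbf L^p$ conditions, Wu and Zhao \cite{WZ08} and Cuny and Merlev\`ede \cite{CM14} obtained ranges of order $\sqrt{\ln n}$. Self-normalized block sums were studied by Fan et al.\ \cite{FGLS20}. Recently Jirak \cite{J26} reached the range $o(n^{1/6})$ for functions of i.i.d.\ innovations whose physical dependence coefficients decay at a sufficient polynomial rate in an exponential Orlicz norm.

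The work closest to ours is that of Fan \cite{F19}. It uses the $\mathbf L^\infty$ projective conditions under which Dedecker et al.\ \cite{DMPU09} had proved the moderate deviation principle. Its main theorem is conveniently measured by the coefficients
\[
\eta_{1,n}=\sup_{k\ge n}\big\|\E[X_k|\F_0]\big\|_\infty,\qquad
\eta_{2,n}=\sup_{k,l\ge n}\big\|\E[X_kX_l|\F_0]-\E[X_kX_l]\big\|_\infty .
\]
Suppose that $\sigma_n^2\to\sigma^2>0$ and
\begin{equation}\label{eta}
\eta_{1,n}+\eta_{2,n}=O(n^{-\beta}).
\end{equation}
Fan obtained (\ref{ratio}) for $x=o(n^{1/14}/\sqrt{\ln n})$ if $\beta\ge3/2$, and for $x=o(n^{(\beta-1)/(6\beta-2)})$ if $1<\beta<3/2$. He also obtained the Berry--Esseen rate $n^{-1/6}\ln n$ if $\beta\ge2$.

We prove a general bound that sharpens Fan's theorem. Under (\ref{eta}) with $\sigma^2>0$, it gives (\ref{ratio}) for $0\le x=o(r_n)$, where
\begin{equation}\label{range}
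r_n=\begin{cases}
n^{\beta(2\beta-1)/(4\beta^2+2\beta+2)}, & 1/2<\beta<\beta_*,\\
n^{1/6}(\ln n)^{-1/3}, & \beta=\beta_*,\\
n^{1/6}, & \beta>\beta_*,
\end{cases}
\qquad \beta_*=\frac{1+\sqrt2}{2}\approx1.207 .
\end{equation}
None of these ranges can be enlarged under these assumptions. For $\beta>\beta_*$ the Berry--Esseen rate becomes $n^{-1/2}\ln n$.

The argument of \cite{F19} bounds a block of length $m$ by $m\|X_0\|_\infty$, which forces the blocks to be short. We show instead that a block, given the past, is close to a Gaussian variable on its natural scale $\sqrt m$. This allows blocks of length about $n/(1+x)^2$, followed by blocks of geometrically decreasing length. The ingredients we borrow are the stopping time argument of John and Nirenberg \cite{JN61}, dyadic induction in the spirit of Peligrad and Utev \cite{PU05} and Dedecker, Merlev\`ede and Rio \cite{DMR09}, the conjugate measure as used in \cite{GH00}, Bolthausen's form of the Lindeberg method \cite{B82}, and Gordin's decomposition \cite{G69}.

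Section \ref{sec2} contains the results and compares them with earlier ones. Section \ref{sec3} treats three classes of examples, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}

We work in the setting of \cite{DMPU09,F19}. Thus $X_i=X_0\circ T^i$ for an invertible bimeasurable map $T$ preserving $\PP$, and the $\sigma$-fields $\F_i=T^{-i}(\F_0)$ increase with $i$. The variable $X_0$ is always assumed centered, bounded and $\F_0$-measurable. We write $\E_k$ for $\E[\,\cdot\,|\F_k]$.

Fix a normalization $s>0$, for instance $s=\sigma_n$. For integers $j\ge0$ and real $u\ge1$, set
\begin{gather*}
a_j=\frac{\|\E_0S_{2^j}\|_\infty}{s\,2^{j/2}},\qquad
b_j=\Big\|\frac{\E_0S_{2^j}^2}{s^2\,2^j}-1\Big\|_\infty,\qquad \rho_j=a_j+b_j,\\
L(u)=\frac{\|X_0\|_\infty}{s}+\sum_{j:\,2^j\le u}2^{j/2}\rho_j,\qquad
\Lambda(u)=\sum_{j:\,2^j\le u}\min\{L(2^j),2^{j/2}\}.
\end{gather*}
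Our general bound requires no summability of these quantities.

\begin{theorem}\label{th1}
There are absolute constants $\alpha_0,C>0$ with the following property. Let $n\ge1$ and $x\ge0$, and suppose that $u=n/(1+x)^2$ satisfies $u\ge1$ and $L(u)\le\alpha_0\sqrt u$. Then
\[
\bigg|\ln\frac{\PP(W_n\ge xs)}{1-\Phi(x)}\bigg|\le C\,\frac{x^3L(u)+(1+x)\Lambda(u)}{\sqrt n}.
\]
The same bound holds for $-W_n$.
\end{theorem}

The proof also gives a Berry--Esseen bound.

\begin{corollary}\label{coBE}
For all $n\ge1$, $\ \sup_y|\PP(W_n\le ys)-\Phi(y)|\le C\Lambda(n)/\sqrt n$, with $C$ absolute.
\end{corollary}

For $1\le m\le n$ and $\sigma_n>0$, the quantities used in \cite{F19} are
\[
\varepsilon_m=\frac{m\|X_0\|_\infty}{\sqrt n\,\sigma_n},\quad
\gamma_m=\sum_{i\ge1}\frac{\|\E_0S_{mi}\|_\infty}{i^{3/2}\sqrt m\,\sigma_n},\quad
\delta_m^2=\frac{\|\E_0S_m\|_\infty^2}{m\sigma_n^2}+\Big\|\frac{\E_0S_m^2}{m\sigma_n^2}-1\Big\|_\infty .
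\]

\begin{corollary}\label{coFan}
There are absolute constants $\alpha_1,C>0$ such that, whenever $x\ge0$ and $(1+x)\varepsilon_m+\gamma_m+\delta_m^2\le\alpha_1$,
\[
\bigg|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\bigg|\le
C\Big(x^3\varepsilon_m+(1+x^2)(\gamma_m+\delta_m^2)+(1+x)\varepsilon_m|\ln\varepsilon_m|\Big).
\]
\end{corollary}

\begin{remark}
Theorem 2.1 of \cite{F19} has hypotheses of the same form, with other numerical thresholds. Its bound is a constant times
\[
x^3\varepsilon_m+x^2\Big(\delta_m^2+\frac mn+\gamma_m|\ln\gamma_m|\Big)+(1+x)\Big(\varepsilon_m|\ln\varepsilon_m|+\gamma_m|\ln\gamma_m|+\delta_m+\sqrt{\frac mn}\Big).
\]
Corollary \ref{coFan} replaces $\delta_m$ by $\delta_m^2$ and removes the factor $|\ln\gamma_m|$. Theorem \ref{th1} gains much more, because it uses all dyadic scales and pays no term $\varepsilon_m$ for blocking.
\end{remark}

We turn to condition (\ref{eta}). Put
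\[
\theta=\frac{\beta(2\beta-1)}{2\beta+1},\qquad
\Psi_n(x)=\begin{cases}
(1+x)^{2+2\theta}\,n^{-\theta}, & 1/2<\beta<\beta_*,\\[2pt]
\big(x^3\ln n+(1+x)\ln^2n\big)/\sqrt n, & \beta=\beta_*,\\[2pt]
\big(x^3+(1+x)\ln n\big)/\sqrt n, & \beta>\beta_* .
\end{cases}
\]
For $\beta>1/2$, the exponent $\theta$ increases with $\beta$, satisfies $0<\theta<\beta-\frac12$, and equals $\frac12$ at $\beta_*$.

\begin{theorem}\label{th2}
Assume (\ref{eta}) for some $\beta>1/2$. Then $\sigma^2=\lim\sigma_n^2$ exists. If $\sigma^2>0$, there are constants $c,C>0$, depending on the sequence, such that for all large $n$ and all $0\le x\le c\sqrt n$,
\[
\bigg|\ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\bigg|\le C\Psi_n(x)
\qquad\text{and}\qquad
\sup_y\big|\PP(W_n\le y\sigma_n)-\Phi(y)\big|\le C\Psi_n(0).
\]
In particular, (\ref{ratio}) holds uniformly for $0\le x=o(r_n)$, with $r_n$ as in (\ref{range}). The same is true for $-W_n$.
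\end{theorem}

For $\beta>\beta_*$ this range is optimal by Cram\'er's theorem. The next result covers the remaining values of $\beta$.

\begin{theorem}\label{th3}
Let $1/2<\beta\le\beta_*$. There exist a bounded stationary sequence satisfying (\ref{eta}) with $\sigma^2>0$, and constants $c,z_0>0$, such that for all large $n$,
\[
\sup_{0\le x\le z}\ \ln\frac{\PP(W_n\ge x\sigma_n)}{1-\Phi(x)}\ \ge\ c\,\Psi_n(z).
\]
This holds for $z_0\le z\le c\sqrt n$ if $\beta<\beta_*$, and for $\ln n\le z\le n^{1/4}$ if $\beta=\beta_*$. In particular, there is no $a>0$ for which (\ref{ratio}) holds uniformly on $[0,ar_n]$.
\end{theorem}

\begin{remark}
We add some comments on Theorems \ref{th2} and \ref{th3}.
\begin{enumerate}
\item The value $\beta=1$ already gives the range $o(n^{1/8})$. This exceeds the range derived from (\ref{eta}) in \cite{F19} for any $\beta$.

\item For $\beta<\beta_*$, the error $\Psi_n$ has the exact order. Taking $z=z_0$ shows that the Berry--Esseen rate $n^{-\theta}$ is exact too. For $\beta\ge\beta_*$ we do not claim that the logarithms in $\Psi_n(0)$ are necessary. A logarithm is needed for general bounded martingales \cite{B82}, but not under the uniform mixing condition of Rio \cite{R96}.

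\item For $\beta>1$, one can combine Lemma \ref{lem4} below with Gordin's decomposition and the inequality of Peligrad, Utev and Wu \cite{PUW07}, and then apply Theorem 2.2 of Fan and Shao \cite{FS22}. This is a second route to the case $\beta>\beta_*$, where the new input is therefore the exponent $\theta$. For $1<\beta<\beta_*$ that route gives only the range $o(n^{\theta/3})$, whereas $r_n=n^{\theta/(2+2\theta)}$.

\item Theorem 2.3 of Jirak \cite{J26} allows unbounded variables and has no logarithm in the error. It requires a representation by i.i.d.\ innovations, with a summability condition on the physical dependence coefficients. Our assumptions concern only two conditional moments, and neither result contains the other.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec3}

The following classes were considered in \cite{DMPU09,F19}. In each of them Theorem \ref{th2} gives the range $o(n^{1/6})$ when $\beta>\beta_*$ and $\sigma^2>0$. We make no claim of optimality within these smaller classes.

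\subsection{$\phi$-mixing sequences}

For two $\sigma$-fields let $\phi(\mathcal M,\mathcal N)=\sup_{A\in\mathcal N}\|\PP(A|\mathcal M)-\PP(A)\|_\infty$. Put $\phi_2(n)=\sup_{k,l\ge n}\phi(\F_0,\sigma(X_k,X_l))$. For $\mathcal N$-measurable $U$ one has
\begin{equation}\label{phi}
\|\E[U|\mathcal M]-\E U\|_\infty\le2\|U\|_\infty\,\phi(\mathcal M,\mathcal N),
\end{equation}
so that $\eta_{1,n}+\eta_{2,n}=O(\phi_2(n))$.

\begin{proposition}
If $\phi_2(n)=O(n^{-\beta})$ for some $\beta>1/2$ and $\sigma^2>0$, the conclusions of Theorem \ref{th2} hold.
\end{proposition}

\subsection{Functions of $\phi$-mixing sequences}

Let $(\xi_i)$ be stationary, $\F_0=\sigma(\xi_i,i\le0)$ and $\phi_\xi(n)=\phi(\F_0,\sigma(\xi_i,i\ge n))$. Let $X_k=H(\xi_k,\xi_{k-1},\dots)$ be centered, with $H$ bounded and measurable. Suppose that $H$ varies by at most $R_r$ when its first $r$ arguments are held fixed. For $k\ge n$, $X_k$ is then within $R_{\lfloor n/2\rfloor}$ of a bounded function of $(\xi_i)_{i\ge n/2}$. By (\ref{phi}), $\eta_{1,n}+\eta_{2,n}=O(R_{\lfloor n/2\rfloor}+\phi_\xi(\lfloor n/2\rfloor))$.

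\begin{proposition}
If $R_n+\phi_\xi(n)=O(n^{-\beta})$ for some $\beta>1/2$ and $\sigma^2>0$, the conclusions of Theorem \ref{th2} hold.
\end{proposition}

\subsection{Contracting Markov chains}

Let $(\xi_i)$ be a stationary Markov chain on a compact interval. Suppose that its kernel $K$ satisfies $\mathrm{Lip}(K^ng)\le C\varrho^n\,\mathrm{Lip}(g)$ for some $\varrho\in(0,1)$. Let $X_k=f(\xi_k)-\E f(\xi_k)$, where $f$ has modulus of continuity $\omega$.

Let $\tilde f$ interpolate $f$ linearly on a grid of mesh of order $\varrho^{n/2}$. Then $\|f-\tilde f\|_\infty=O(\omega(\varrho^{n/2}))$. The functions $\tilde f$ and $\tilde fK^r\tilde f$ have Lipschitz constants $O(\varrho^{-n/2})$, uniformly in $r\ge0$. Their images under $K^k$, $k\ge n$, therefore have oscillation $O(\varrho^{n/2})$. Hence $\eta_{1,n}+\eta_{2,n}=O(\omega(\varrho^{n/2})+\varrho^{n/2})$.

\begin{proposition}
If $\omega(t)=O(|\ln t|^{-\beta})$ as $t\to0$ for some $\beta>1/2$ and $\sigma^2>0$, the conclusions of Theorem \ref{th2} hold.
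\end{proposition}

\section{Proofs of Theorems and Corollaries}\label{sec4}

Below, $N$ is a standard normal variable independent of everything else, and $\Pb=1-\Phi$. We use the classical bounds, valid for $x,y\ge0$,
\begin{equation}\label{mills}
\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\Pb(x)\le e^{-x^2/2},\qquad
\Big|\ln\frac{\Pb(y)}{\Pb(x)}\Big|\le(1+\max\{x,y\})|x-y| .
\end{equation}
Constants are absolute, except in Lemma \ref{lem4} and Sections \ref{pf2} and \ref{pf3}. For $f\in C^3(\mathbf R)$ and $b>0$, put
\[
[f]_b=\max_{1\le r\le3}\ \sup_y\ e^{-b|y|}|f^{(r)}(y)| .
\]
For bounded $U$, a conditional expectation of $f(z+U)$ is computed from a regular conditional law of $U$, and so is continuous in $z$. A continuous bound that holds a.s.\ for each $z$ thus holds a.s.\ for all $z$. We may then substitute for $z$ any variable that is measurable for the conditioning field.

\subsection{Preliminary lemmas}

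We begin with some elementary facts. If $\kappa=\|X_0\|_\infty/s\le1$, then $\kappa+b_0\ge\kappa+1-\kappa^2\ge1$. Hence $L\ge1$ in all cases. Keeping only the last term of $\Lambda(u)$, or bounding each minimum by a geometric mean, gives
\begin{equation}\label{LL}
\min\{L(u),\sqrt{u/2}\}\le\Lambda(u)\le7u^{1/4}L(u)^{1/2}.
\end{equation}
Splitting $S_{2^{j+1}}$ into two halves and conditioning the cross term on $\F_{2^j}$ gives $b_{j+1}\le b_j+a_j\sqrt{1+b_j}$. Therefore
\begin{equation}\label{brec}
1+b_j\le(1+b_0)\exp\Big\{\sum_{i<j}a_i\Big\}.
\end{equation}
Finally, $k\mapsto\|\E_0S_k\|_\infty$ and $k\mapsto\|\E_0S_k^2\|_\infty^{1/2}$ are subadditive, by stationarity and the conditional Minkowski inequality.

\begin{lemma}\label{lem1}
Let $s=1$ and $\ell=2^j$, and suppose that $L(\ell)\le\sqrt\ell$. Then $\E_0\exp\{|S_k|/(50\sqrt\ell)\}\le4$ for all $1\le k<2\ell$.
\end{lemma}

\begin{proof}
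For $i\le j$ we have $\|\E_0S_{2^i}^2\|_\infty\le2^i+2^i\rho_i\le2\cdot2^{i/2}\sqrt\ell$. By binary expansion and subadditivity, $\|\E_0S_k^2\|_\infty^{1/2}\le A:=9\sqrt\ell$ for all $k<2\ell$. Fix such a $k$. For every stopping time $\tau\ge0$, it follows that $\E[(S_k-S_\tau)^2|\F_\tau]\le A^2$ on $\{\tau\le k\}$.

Let $\tau_0=0$ and $\tau_{r+1}=\inf\{i>\tau_r:|S_i-S_{\tau_r}|\ge3A\}$. On $\{\tau_{r+1}\le k\}$ we have $|\E[S_k-S_{\tau_r}|\F_{\tau_{r+1}}]|\ge2A$. By Jensen's inequality,
\[
4A^2\,\PP(\tau_{r+1}\le k\,|\,\F_{\tau_r})\le A^2\quad\text{on }\{\tau_r\le k\}.
\]
Hence $\PP(\tau_r\le k|\F_0)\le4^{-r}$. On $\{\tau_r>k\}$ we have $|S_k|\le r(3A+\|X_0\|_\infty)\le28r\sqrt\ell$. Since $e^{28/50}<2$, the expectation in the lemma is at most $\sum_{r\ge0}2^{r+1}4^{-r}=4$.
\end{proof}

The next lemma compares a block, given the past, with a Gaussian variable.

\begin{lemma}\label{lem2}
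Let $s=1$, $0\le j_0\le j$ and $\ell=2^j$. Suppose that $L(2^i)\le2^{i/2}$ for $j_0\le i\le j$. Then, whenever $[f]_{1/100}<\infty$,
\[
\big\|\E_0f(S_\ell/\sqrt\ell)-\E f(N)\big\|_\infty\le C\,\frac{2^{j_0/2}+L(\ell)}{\sqrt\ell}\,[f]_{1/100}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/(100\sqrt\ell)$. Let $\mathcal H$ be the set of $g\in C^3$ with $g(0)=g'(0)=g''(0)=0$ and $|g'''(y)|\le e^{\lambda|y|}$. Define
\[
Z_i=\sup_{g\in\mathcal H}\big\|\E_0g(S_{2^i})-\E g(2^{i/2}N)\big\|_\infty .
\]
For $j_0\le i\le j$, and for $U$ equal to $S_{2^i}$ or $2^{i/2}N$, Lemma \ref{lem1} gives
\begin{equation}\label{mom}
\E_0e^{\lambda|U|}\le1+C\lambda2^{i/2},\qquad \E_0\big[|U|^re^{\lambda|U|}\big]\le C2^{ri/2},\quad r=1,2,3 .
\end{equation}
In particular $Z_{j_0}\le C2^{3j_0/2}$.

Let $g\in\mathcal H$ and $z\in\mathbf R$. The function $y\mapsto e^{-\lambda|z|}\big(g(z+y)-g(z)-g'(z)y-\frac12g''(z)y^2\big)$ belongs to $\mathcal H$. Moreover $|g'(z)|\le z^2e^{\lambda|z|}$ and $|g''(z)|\le|z|e^{\lambda|z|}$. Hence
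\begin{equation}\label{onestep}
\big|\E_0g(z+S_{2^i})-\E g(z+2^{i/2}N)\big|\le e^{\lambda|z|}\Big(Z_i+\rho_i\big(2^{i/2}z^2+2^i|z|\big)\Big).
\end{equation}
We replace the two halves of $S_{2^{i+1}}$ by independent Gaussian variables, one after the other. For the second half, use (\ref{onestep}) shifted by $T^{2^i}$, with $z=S_{2^i}$. For the first half, use (\ref{onestep}) with $z$ equal to the Gaussian variable just introduced. By (\ref{mom}), for $j_0\le i<j$,
\[
Z_{i+1}\le2(1+C\lambda2^{i/2})Z_i+C2^{3i/2}\rho_i .
\]
Divide by $2^{i+1}$ and iterate. Since $\prod_{i<j}(1+C\lambda2^{i/2})\le C$, we obtain $Z_j\le C\ell\,(2^{j_0/2}+L(\ell))$.

Now let $[f]_{1/100}\le1$, and let $\tilde f$ be $f$ minus its Taylor polynomial of degree two at $0$. Then $y\mapsto\ell^{3/2}\tilde f(y/\sqrt\ell)$ lies in $\mathcal H$. The quantity to be estimated is therefore at most $\rho_j+\ell^{-3/2}Z_j$, and $\rho_j\le L(\ell)/\sqrt\ell$.
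\end{proof}

We pass from smooth functions to indicators by adapting Bolthausen's argument \cite{B82} to blocks of decreasing size.

\begin{lemma}\label{lem3}
Let $\zeta_1,\dots,\zeta_p$ be bounded and adapted to a filtration $(\G_i)_{0\le i\le p}$. Let $v_i>0$ and $d_i\ge0$ be numbers with $v_i\le v_{i+1}+\dots+v_p$ for $i<p$. Suppose that for all $i$ and all $f$ with $[f]_{1/200}<\infty$,
\[
\big\|\E[f(\zeta_i/\sqrt{v_i})|\G_{i-1}]-\E f(N)\big\|_\infty\le\frac{d_i}{\sqrt{v_i}}\,[f]_{1/200}.
\]
Put $U_i=\zeta_1+\dots+\zeta_i$, $v=\sum v_i$ and $D=\sqrt{v_p}+\sum d_i$. Then
\[
\sup_y\big|\PP(U_p\le y\sqrt v)-\Phi(y)\big|\le\frac{CD}{\sqrt v},\qquad \E U_p^2\le C(v+D^2).
\]
\end{lemma}

\begin{proof}
The choices $f(y)=y$ and $f(y)=y^2$ give $|\E[\zeta_i|\G_{i-1}]|\le d_i$ and $\E[\zeta_i^2|\G_{i-1}]\le C(v_i+d_i^2)$. By Doob's decomposition,
\begin{equation}\label{rest}
\E\big[(U_p-U_{i-1})^2\big|\G_{i-1}\big]\le C(v_i+\dots+v_p+D^2).
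\end{equation}
This contains the second assertion.

Let $g(y)=\PP(U_p\le y)-\Phi(y/\sqrt v)$ and $\kappa=\sup|g|$. Let $a=AD$, where $A\ge1$ will be chosen later; the constants below do not depend on $A$. Put $s_i^2=a^2+\sum_{k>i}v_k$. Then $v_i\le s_i^2$ for every $i$, and the right side of (\ref{rest}) is at most $Cs_i^2$. By the conditional Chebyshev inequality, every interval $I$ of length $s_i$ satisfies
\begin{equation}\label{conc}
\PP(U_{i-1}\in I)\le2\,\PP\big(\mathrm{dist}(U_p,I)\le Cs_i\big)\le C\big(s_i/\sqrt v+\kappa\big).
\end{equation}

Fix $y$ and set $H_i(z)=\Phi((y-z)/s_i)$. Then $H_{i-1}(z)=\E H_i(z+\sqrt{v_i}N)$, and
\[
\E g(y-aN)=\E H_p(U_p)-H_0(0)=\sum_{i=1}^p\E\big[H_i(U_{i-1}+\zeta_i)-H_{i-1}(U_{i-1})\big].
\]
We have $|\Phi^{(r)}(t)|\le Ce^{-|t|/200}$ for $r=1,2,3$, and $\sqrt{v_i}\le s_i$. So the function $f(w)=H_i(z+\sqrt{v_i}\,w)$ satisfies
\[
[f]_{1/200}\le C\,\frac{\sqrt{v_i}}{s_i}\,e^{-|y-z|/(200s_i)} .
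\]
Apply the hypothesis with $z=U_{i-1}$, and then sum (\ref{conc}) over a partition of the line into intervals of length $s_i$. Since $s_i\ge AD$, this gives
\[
|\E g(y-aN)|\le C\sum_{i=1}^p\frac{d_i}{s_i}\Big(\frac{s_i}{\sqrt v}+\kappa\Big)\le\frac{CD}{\sqrt v}+\frac{C\kappa}{A}.
\]

If $g(y_0)>0$, then $g\ge g(y_0)-4a/\sqrt v$ on $[y_0,y_0+4a]$. As $\PP(|N|\le2)\ge\frac34$, it follows that
\[
\E g(y_0+2a-aN)\ge\tfrac34g(y_0)-\tfrac14\kappa-4a/\sqrt v .
\]
The case $g(y_0)<0$ is symmetric. Hence $\kappa/2\le CD/\sqrt v+C\kappa/A+4AD/\sqrt v$, and we choose $A$ with $C/A\le\frac14$.
\end{proof}

The last lemma is the source of the exponent $\theta$.

\begin{lemma}\label{lem4}
Assume (\ref{eta}) with $\beta>1/2$. Let $h$ be bounded and $\F_0$-measurable, and put $h_k=h\circ T^k$. Then for $1\le\ell<k$,
\begin{equation}\label{far}
\|\E_0[S_{k-\ell}\,h_k]\|_\infty\le C\sum_{r\ge0:\,2^r\ell<k}\sqrt{2^r\ell}\ \|\E_0h_{2^r\ell}\|_\infty .
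\end{equation}
Moreover, there is $\sigma^2\ge0$ such that
\begin{equation}\label{var}
\|\E_0S_k^2-k\sigma^2\|_\infty\le C\sum_{i=1}^ki^{-\theta},\qquad k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\|\E_0S_k\|_\infty\le C\sum_{i\le k}i^{-\beta}$, we have $\sum_j a_j<\infty$. By (\ref{brec}) and subadditivity, $\|\E_0S_k^2\|_\infty\le Ck$ for all $k$. Let $U_r$ be the sum of those $X_i$, $i\ge1$, for which $2^r\ell\le k-i<2^{r+1}\ell$. Then $S_{k-\ell}=\sum_rU_r$ and $\E_0|U_r|\le C\sqrt{2^r\ell}$. Also $\E_0[U_rh_k]=\E_0[U_r\,\E_{k-2^r\ell}h_k]$ when $2^r\ell<k$. This proves (\ref{far}). With $h=X_0$, it gives $\|\E_0[S_{k-\ell}X_k]\|_\infty\le C\ell^{1/2-\beta}$.

Put $q_k=S_k^2-S_{k-1}^2$. For $\ell<k$,
\[
q_k=q_\ell\circ T^{k-\ell}+2S_{k-\ell}X_k,\qquad q_\ell\circ T^{k-\ell}=X_k^2+2\sum_{k-\ell<i<k}X_iX_k .
\]
Thus $|\E q_k-\E q_\ell|\le C\ell^{1/2-\beta}$. So $\E q_k$ has a limit $\sigma^2$, and $|\E q_\ell-\sigma^2|\le C\ell^{1/2-\beta}$. The limit is nonnegative because $\sum_{i\le k}\E q_i=\E S_k^2$. For $\ell\le k/2$ we obtain
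\[
\|\E_0q_k-\sigma^2\|_\infty\le2\ell\,\eta_{2,k-\ell}+C\ell^{1/2-\beta}\le C\big(\ell k^{-\beta}+\ell^{1/2-\beta}\big).
\]
For large $k$ take $\ell=\lfloor k^{2\beta/(2\beta+1)}\rfloor$. Both terms are then $O(k^{-\theta})$, and summation gives (\ref{var}).
\end{proof}

\subsection{Proof of Theorem \ref{th1} and Corollary \ref{coBE}}

By scaling, assume $s=1$. Take $\alpha_0\le10^{-4}$; the constants below do not depend on $\alpha_0$.

\medskip\noindent\emph{Step 1: the blocks.}
Since $L\ge1$, we have $u\ge10^8$. Let $m=2^J$ be the largest power of two not exceeding $10^{-6}u$. Then $L(m)\le\sqrt m$. Let $j_0\in[0,J]$ be the smallest integer such that $L(2^j)\le2^{j/2}$ for all $j_0\le j\le J$. By minimality, or because $L\ge1$ when $j_0=0$,
\begin{equation}\label{j0}
2^{j_0/2}\le\sqrt2\,L(2^{j_0}).
\end{equation}

We have $m=2^{j_0}+\sum_{j_0\le j<J}2^j$. Together with the binary expansion of $n-2m$, this lets us cut $\{1,\dots,n\}$ into consecutive blocks of lengths $v_1,\dots,v_p$, in the following order:
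\begin{itemize}
\item at least one block of length $m$;
\item one or two blocks of length $2^j$, for each $j=J-1,\dots,j_0$;
\item a last block with $2^{j_0}\le v_p<2^{j_0+1}$.
\end{itemize}
In particular $v_i\le v_{i+1}+\dots+v_p$ for $i<p$. Put $d_i=L(v_i)$ for $i<p$ and $d_p=\sqrt{v_p}$. By (\ref{j0}),
\begin{equation}\label{sumd}
\sum_{i=1}^pd_i\le\frac nmL(m)+4\Lambda(m)\le C\big((1+x)^2L(u)+\Lambda(u)\big).
\end{equation}

Let $Y_i$ be the sum of the $X_k$ over the $i$th block, $\xi_i=Y_i/\sqrt{v_i}$ and $\G_i=\F_{v_1+\dots+v_i}$. By stationarity, Lemmas \ref{lem1} and \ref{lem2}, and (\ref{j0}),
\begin{equation}\label{block}
\E[e^{|\xi_i|/50}|\G_{i-1}]\le4,\qquad
\big|\E[f(\xi_i)|\G_{i-1}]-\E f(N)\big|\le C\frac{d_i}{\sqrt{v_i}}[f]_{1/100}.
\end{equation}
For $i=p$, the second inequality is a consequence of the first.

\medskip\noindent\emph{Step 2: the conjugate measure.}
For $0\le z\le2(1+x)$, put $t=z/\sqrt n$ and
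\[
\frac{d\Q_z}{d\PP}=\prod_{i=1}^p\frac{e^{tY_i}}{\E[e^{tY_i}|\G_{i-1}]} .
\]
Fix $i$ and let $\tau=t\sqrt{v_i}$. Then $\tau\le2\sqrt{2m/u}\le1/300$. By Jensen's inequality and (\ref{block}), $\E[e^{\tau\xi_i}|\G_{i-1}]\ge\frac14$. Applying (\ref{block}) to $f(y)=e^{\tau y}$ gives
\begin{equation}\label{lap}
\big|\E[e^{\tau\xi_i}|\G_{i-1}]-e^{\tau^2/2}\big|\le Ctd_i,\qquad\text{hence}\qquad
\big|\ln\E[e^{tY_i}|\G_{i-1}]-\tfrac12t^2v_i\big|\le Ctd_i .
\end{equation}

Suppose that $f(0)=0$ and $[f]_{1/200}\le1$. Then $\tilde f(y)=e^{\tau y}f(y-\tau)$ satisfies $[\tilde f]_{1/100}\le C$, because $\frac1{200}+\frac1{300}<\frac1{100}$. Also $\E\tilde f(N)=e^{\tau^2/2}\E f(N)$ and $|\E f(N)|\le C$. By (\ref{block}) and (\ref{lap}),
\[
\Big|\E_{\Q_z}[f(\xi_i-\tau)|\G_{i-1}]-\E f(N)\Big|
=\bigg|\frac{\E[\tilde f(\xi_i)|\G_{i-1}]}{\E[e^{\tau\xi_i}|\G_{i-1}]}-\E f(N)\bigg|\le C\frac{d_i}{\sqrt{v_i}} .
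\]
So Lemma \ref{lem3} applies under $\Q_z$ to $\zeta_i=Y_i-tv_i$, and $\sum_i\zeta_i=\sqrt n(W_n-z)$. Put
\[
\Delta=C_0\,\frac{(1+x)^2L(u)+\Lambda(u)}{\sqrt n},
\]
with $C_0$ a large absolute constant. From (\ref{sumd}), (\ref{lap}) and Lemma \ref{lem3}, for all $0\le z\le2(1+x)$,
\begin{gather}
\Big|\ln\frac{d\PP}{d\Q_z}+z(W_n-z)+\frac{z^2}2\Big|\le z\Delta,\label{A}\\
\sup_y\big|\Q_z(W_n-z\le y)-\Phi(y)\big|\le\Delta,\qquad \E_{\Q_z}(W_n-z)^2\le C(1+\Delta^2).\label{B}
\end{gather}
By (\ref{LL}) and the hypothesis, we also have $L(u)\le\Lambda(u)$ and $\Delta\le8C_0\sqrt{\alpha_0}\,(1+x)$.

\medskip\noindent\emph{Step 3: the tail.}
Take $z=x$. By (\ref{A}), $\PP(W_n\ge x)$ equals $e^{-x^2/2}I$ up to a factor between $e^{-x\Delta}$ and $e^{x\Delta}$, where
\[
I=\E_{\Q_x}\big[e^{-x(W_n-x)}\mathbf 1_{\{W_n\ge x\}}\big].
\]
The function $w\mapsto e^{-xw}\mathbf 1_{\{w\ge0\}}$ is a mixture of indicators of intervals $[0,y]$, $0\le y\le\infty$. By (\ref{B}),
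\begin{equation}\label{int}
\big|\Q_x(0\le W_n-x\le y)-\PP(0\le N\le y)\big|\le2\Delta .
\end{equation}
Hence $I\le e^{x^2/2}\Pb(x)+2\Delta$. With (\ref{mills}), this gives $\PP(W_n\ge x)\le\Pb(x)\,e^{C(1+x)\Delta}$.

For the lower bound, suppose first that $\Delta\le1/12$. Then $\PP(0\le N<6\Delta)\ge2\Delta$. So (\ref{int}) gives $\Q_x(0\le W_n-x\le y)\ge\PP(6\Delta\le N\le y)$ for all $y$, and therefore $I\ge e^{x^2/2}\Pb(x+6\Delta)$. By (\ref{mills}), $\PP(W_n\ge x)\ge\Pb(x)\,e^{-C(1+x)\Delta}$.

Suppose next that $\Delta>1/12$. By (\ref{B}), there is an absolute $C_1$ such that $\Q_z(|W_n-z|\le C_1\Delta)\ge\frac34$ for all $0\le z\le2(1+x)$. Choose $z=x+C_1\Delta$, which lies in this interval if $\alpha_0$ is small enough. By (\ref{A}),
\[
\PP(W_n\ge x)\ge\tfrac34\exp\big\{-z^2/2-(C_1+1)z\Delta\big\}\ge e^{-x^2/2-C(1+x)\Delta}\ge\Pb(x)\,e^{-C(1+x)\Delta}.
\]

In all cases the logarithm of the ratio is at most $C(1+x)\Delta$ in absolute value. Since $L(u)\le\Lambda(u)$, this is the bound of Theorem \ref{th1}. Replacing $X_i$ by $-X_i$ leaves $L$ and $\Lambda$ unchanged, which gives the statement for $-W_n$.

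If $L(n)\le\alpha_0\sqrt n$, Corollary \ref{coBE} is (\ref{B}) with $x=z=0$. Otherwise $\Lambda(n)\ge\alpha_0\sqrt n$ by (\ref{LL}), and the corollary is trivial. \qed

\subsection{Proof of Corollary \ref{coFan}}

We apply Theorem \ref{th1} and Corollary \ref{coBE} to the sums over consecutive blocks of length $m$. These form a stationary sequence for $T^m$. We take $k=\lfloor n/m\rfloor\ge n/(2m)$ summands and $s=\sigma_n\sqrt m$. In this proof, $a_j,b_j,L,\Lambda$ refer to the block sequence. Put $\omega=\gamma_m+\delta_m^2$.

The sequence $V_i=\|\E_0S_{mi}\|_\infty$ is subadditive. Averaging $V_{2^j}\le V_i+V_{2^j-i}$ over $1\le i\le2^j$ gives $V_{2^j}\le2^{1-j}\sum_{i\le2^j}V_i$, whence $\sum_ja_j\le4\gamma_m$. As $b_0\le\delta_m^2$, inequality (\ref{brec}) yields $\rho_j\le C\omega$ for all $j$. Also $\|S_m\|_\infty/s\le\varepsilon_m\sqrt{2k}$. Thus, for $1\le u\le k$,
\[
L(u)\le C\big(\varepsilon_m\sqrt k+\omega\sqrt u\big),\qquad
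\Lambda(u)\le C\sqrt k\,\big(\varepsilon_m|\ln\varepsilon_m|+\omega\big).
\]
From $m\sigma_n^2(1-\delta_m^2)\le\E S_m^2\le m^2\|X_0\|_\infty^2$ we get $1/k\le2m/n\le4\varepsilon_m^2$.

If $\alpha_1$ is small, Theorem \ref{th1} therefore applies to $W'=S_{km}/(s\sqrt k)$ at every level $y\in[0,x+1]$. It gives the bound of the corollary for $W'$ at level $y$. Corollary \ref{coBE} bounds the Kolmogorov distance between $W'$ and $N$ by $C(\varepsilon_m|\ln\varepsilon_m|+\omega)$.

Since $|S_n-S_{km}|\le\varepsilon_m\sigma_n\sqrt n$,
\[
\PP(W'\ge x_+)\le\PP(W_n\ge x\sigma_n)\le\PP(W'\ge x_-),\qquad x_\pm=(x\pm\varepsilon_m)\sqrt{n/(km)} .
\]
Here $|x_\pm-x|\le3\varepsilon_m$, because $1\le n/(km)\le1+4\varepsilon_m^2$. For $x\ge1$ we conclude by (\ref{mills}). For $0\le x\le1$ we use the bound on the Kolmogorov distance. \qed

\subsection{Proof of Theorem \ref{th2}}\label{pf2}

By (\ref{var}), $\sigma_n^2\to\sigma^2$. Let $\sigma^2>0$, let $n$ be large, and take $s=\sigma_n$.

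Suppose first that $\beta\le\beta_*$, so that $\theta\le\frac12$. By (\ref{var}), $\|\E_0S_k^2-k\sigma^2\|_\infty\le Ck^{1-\theta}$, and in particular $|\sigma_n^2-\sigma^2|\le Cn^{-\theta}$. Since $\beta>\theta+\frac12$, we also have $\|\E_0S_k\|_\infty\le Ck^{1/2-\theta}$. Hence $\rho_j\le C2^{-\theta j}$ whenever $2^j\le n$, with $C$ independent of $n$. For $1\le u\le n$, this gives
\[
L(u)+\Lambda(u)\le Cu^{1/2-\theta}\quad(\beta<\beta_*),\qquad
L(u)\le C\ln(2u),\ \ \Lambda(u)\le C\ln^2(2u)\quad(\beta=\beta_*).
\]
The condition $L(u)\le\alpha_0\sqrt u$ holds as soon as $u$ exceeds a constant, hence for $x\le c\sqrt n$. Theorem \ref{th1} and Corollary \ref{coBE} give the result.

Now let $\beta>\beta_*$, and fix $\nu$ with $\frac12<\nu<\min\{\theta,1\}$. By (\ref{var}), $\|\E_0S_k^2-k\sigma^2\|_\infty\le Ck^{1-\nu}$ and $|\sigma_n^2-\sigma^2|\le Cn^{-\nu}$. As $\beta>1$, the variable $h=\sum_{i\ge1}\E_0X_i$ is bounded. The variables $X_k'=X_k+h_k-h_{k-1}$ are bounded stationary martingale differences, with partial sums $S'_k=S_k+h_k-h_0$.

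We have $\|\E_0h_i\|_\infty\le Ci^{1-\beta}\le Ci^{1/2-\nu}$. So (\ref{far}) with $\ell=1$ gives $\|\E_0[S_kh_k]\|_\infty\le Ck^{1-\nu}$. Since $\|\E_0S_k\|_\infty\le C$, expanding the square yields
\[
\|\E_0(S_k')^2-k\sigma^2\|_\infty\le Ck^{1-\nu}.
\]
For the sequence $(X'_k)$ we thus have $\rho_j\le C2^{-\nu j}$ when $2^j\le n$. Hence $L(u)\le C$ and $\Lambda(u)\le C\ln(2u)$ for $u\le n$. Theorem \ref{th1} and Corollary \ref{coBE} give both bounds for $S'_n/(\sigma_n\sqrt n)$.

This variable differs from $W_n/\sigma_n$ by at most $C/\sqrt n$. The Berry--Esseen bound carries over directly, and it covers $0\le x\le1$. For $x\ge1$, the shift costs at most $C(1+x)/\sqrt n$ by (\ref{mills}). \qed

\subsection{Proof of Theorem \ref{th3}}\label{pf3}

The construction makes both terms in the proof of Lemma \ref{lem4} sharp. At scale $2^j$, the local asymptotic variance changes by about $2^{-\theta j}$ according to the recent trend of the walk. The change is spread over $\ell_j$ lags, so that each conditional covariance moves only by $2^{-\beta j}$.

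\medskip\noindent\emph{Step 1: the sequence.}
Let $(e_i)_{i\in\mathbf Z}$ be independent symmetric signs, $\F_k=\sigma(e_i,i\le k)$ and $\Pi_i=\E_i-\E_{i-1}$. For $j\ge0$ put
\[
\ell_j=\lceil2^{2\beta j/(2\beta+1)}\rceil\le2^j,\qquad w_j=\delta2^{-\theta j},\qquad w=\sum_jw_j\le\tfrac12,
\]
where $\delta>0$ will be fixed in Step 4. Note that $w_j\asymp\ell_j^{1/2-\beta}$ and $w_j/\ell_j\asymp2^{-\beta j}$. Define
\[
g_{k,\ell}=\tanh\Big(\frac{e_{k-\ell+1}+\dots+e_k}{\sqrt\ell}\Big),\qquad
Y_{j,k}=\frac{g_{k,\ell_j}\;g_{k-\ell_j,2^j}}{\sqrt{\ell_j}},\qquad
X_k=e_k+\sum_{j\ge0}w_jY_{j,k}.
\]
This sequence is stationary, adapted, centered and bounded. By symmetry, $\E_iY_{j,k}=0$ for $i\le k-\ell_j$. For $k-\ell_j<i\le k$,
\[
\Pi_iY_{j,k}=\ell_j^{-1}e_i\,A_{j,k,i}\;g_{k-\ell_j,2^j},\qquad
A_{j,k,i}=\sqrt{\ell_j}\,\E_{i-1}[e_i\,g_{k,\ell_j}].
\]
The variable $A_{j,k,i}$ is a function of $e_{k-\ell_j+1},\dots,e_{i-1}$. It takes values in $[0,1]$ because $0\le\tanh'\le1$. Consequently $\|\Pi_iY_{j,k}\|_\infty\le1/\ell_j$ and $\sum_i\|\Pi_iX_k\|_\infty\le2$.

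Let $\psi_\ell(p)$ be the mean of $g_{k,\ell}$ when the signs are independent with mean $p\in[0,1]$. Then $\psi_\ell(0)=0$ and
\[
\psi_\ell'(p)=\frac\ell2\,\E\big[\tanh(\Sigma+\ell^{-1/2})-\tanh(\Sigma-\ell^{-1/2})\big]\ge0,
\]
where $\sqrt\ell\,\Sigma$ is a sum of $\ell-1$ such signs. If $p\le\ell^{-1/2}$, then $\E\Sigma^2\le2$, so $|\Sigma|\le2$ with probability at least $\frac12$, and $\psi_\ell'(p)\ge\frac12\sqrt\ell\tanh'(3)$. Thus, with an absolute $c_0>0$,
\begin{equation}\label{psi}
\psi_\ell(p)\ge c_0\min\{1,p\sqrt\ell\},\qquad \E A_{j,k,i}=\ell_j^{-1/2}\psi'_{\ell_j}(0)\ge c_0 .
\end{equation}

\medskip\noindent\emph{Step 2: condition (\ref{eta}).}
First, $\eta_{1,n}\le\sum_{j:\,\ell_j>n}w_j\ell_j^{-1/2}\le Cn^{-\beta}$.

Write $X_k=X_k'+X_k''$, where $X''_k=\sum_{j:\,2^{j+1}>n}w_jY_{j,k}$. Let $k,l\ge n$. Then $X_k'X_l'$ is independent of $\F_0$, and $X_kX_l-X'_kX'_l=X_kX_l''+X_l'X_k''$. Each of these two products has the form $UV$ with
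\[
\|U\|_\infty\le2,\quad \sum_i\|\Pi_iU\|_\infty\le2,\quad \|\E_0V\|_\infty\le Cn^{-\beta},\quad
\|\Pi_iV\|_\infty\le\sum_{j:\,2^{j+1}>n}\frac{w_j}{\ell_j}\le Cn^{-\beta}.
\]
Since $\E_0[UV]=\E_0U\,\E_0V+\sum_{i\ge1}\E_0[\Pi_iU\,\Pi_iV]$, we get $\|\E_0[UV]\|_\infty\le Cn^{-\beta}$. Hence $\eta_{2,n}\le Cn^{-\beta}$.

\medskip\noindent\emph{Step 3: a martingale approximation.}
Put
\[
B_{j,i}=\frac1{\ell_j}\sum_{k=i}^{i+\ell_j-1}A_{j,k,i}\;g_{k-\ell_j,2^j},\qquad
V_i=1+\sum_jw_jB_{j,i},\qquad M_n=\sum_{i=1}^ne_iV_i .
\]
The variable $B_{j,i}$ is centered, bounded by $1$, and a function of the $2^{j+1}$ signs preceding $e_i$. Hence $\frac12\le V_i\le\frac32$ and $\E V_i=1$.

We have $S_n-M_n=\sum_jw_jR_j$. Because $e_iB_{j,i}=\sum_k\Pi_iY_{j,k}$,
\[
R_j=\sum_{k=1}^nY_{j,k}-\sum_{i=1}^ne_iB_{j,i}=\sum_{k\ge1}\E_0Y_{j,k}-\sum_{k>n}\E_nY_{j,k}.
\]
The second expression shows that $|R_j|\le2\sqrt{\ell_j}$. If $\ell_j>n$, then $|\sum_{k=1}^nY_{j,k}|\le\sqrt n$, and the first expression shows that $\|R_j\|_2\le2\sqrt n$.

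For $0<t\le1$ define
\[
F(t)=\sum_jw_j\min\{1,t2^{j/2}\},\qquad F_0(t)=\sum_jw_j\min\{1,t\sqrt{\ell_j}\}.
\]
As $t\to0$, we have $F(t)\asymp t^{2\theta}$ if $\beta<\beta_*$, and $F(t)\asymp t\ln(1/t)$ if $\beta=\beta_*$. On the other hand, $F_0(t)=O(t^{2\beta-1}\ln(1/t))$ if $\beta\le1$, and $F_0(t)=O(t)$ if $\beta>1$. Since $2\theta<2\beta-1$,
\begin{equation}\label{FF}
F_0(t)+t^2=o(F(t)),\qquad t\to0 .
\end{equation}
The bounds on $R_j$ give
\begin{equation}\label{sig}
\big|\sigma_n-\|V_0\|_2\big|\le n^{-1/2}\|S_n-M_n\|_2\le2F_0(n^{-1/2}).
\end{equation}
So $\sigma=\|V_0\|_2\in[1,\frac32]$. From now on $n$ is so large that $\frac12\le\sigma_n\le2$.

\medskip\noindent\emph{Step 4: the Laplace transform.}
Let $2/\sqrt n\le t\le1$ and $d\Q/d\PP=\prod_{i=1}^ne^{te_iV_i}/\cosh(tV_i)$. Under $\Q$, the conditional mean of $e_i$ given $\F_{i-1}$ is $\tanh(tV_i)\in[t/4,2t]$ for $1\le i\le n$, and $0$ for other $i$. This has two consequences.
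\begin{itemize}
\item[(a)] Given $\F_k$, the $\Q$-law of $(e_{k+1},\dots,e_{k+r})$ has relative entropy at most $4t^2r$ with respect to the uniform law. By Pinsker's inequality, the total variation distance between the two laws is at most $2\min\{1,t\sqrt r\}$.
\item[(b)] By sequential coupling, the signs under $\Q$ dominate independent signs with mean $t/4$ for $1\le i\le n$ and mean $0$ otherwise. Since $g_{k,\ell}$ is increasing in the signs, $\E_\Q g_{k,\ell}\ge0$ always, and $\E_\Q g_{k,\ell}\ge\psi_\ell(t/4)$ if $\ell\le k\le n$.
\end{itemize}

In each term of $B_{j,i}$, condition on $\F_{k-\ell_j}$ and apply (a) to $A_{j,k,i}$. Then use (b) and (\ref{psi}). For $1\le i\le n$ this gives, with absolute constants,
\[
\E_\Q B_{j,i}\ge c\min\{1,t2^{j/2}\}\,\mathbf 1_{\{i\ge2^{j+1}\}}-C\min\{1,t\sqrt{\ell_j}\}.
\]
By (a) again, $|\E_\Q[B_{j,i}B_{j',i}]-\E[B_{j,i}B_{j',i}]|\le C\min\{1,t2^{j/2}\}$ for $j'\le j$.

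If $2^j\le t^{-2}$, then $2^{j+1}\le n/2$, so the indicator above equals $1$ for at least $n/2$ indices $i$. The terms with $2^j\le t^{-2}$ make up at least a fixed proportion of $F(t)$, depending only on $\beta$. Expanding $V_i^2$, we obtain
\[
\frac1n\sum_{i=1}^n\E_\Q V_i^2-\sigma^2\ge(c_\beta-Cw)F(t)-CF_0(t),
\]
where $c_\beta>0$ and $C$ do not depend on $\delta$. We now fix $\delta$ so small that $Cw\le c_\beta/2$.

Next, $|\E_\Q R_j|\le2\sqrt{\ell_j}$ if $\ell_j\le n$, and $|\E_\Q R_j|\le\sqrt n+2nt$ if $\ell_j>n$. As $t\sqrt n\ge1$, it follows that $|\E_\Q[S_n-M_n]|\le3ntF_0(t)$. By Jensen's inequality under $\Q$, and since $\ln\cosh y\ge y^2/2-y^4/12$,
\[
\ln\E e^{tS_n}\ge t\,\E_\Q[S_n-M_n]+\sum_{i=1}^n\E_\Q\ln\cosh(tV_i)
\ge\frac{t^2}2\sum_{i=1}^n\E_\Q V_i^2-Cnt^2\big(F_0(t)+t^2\big).
\]
In view of (\ref{FF}) and (\ref{sig}), there are $c,t_0>0$ such that
\begin{equation}\label{laplow}
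\ln\E e^{tS_n}\ge\tfrac12nt^2\sigma_n^2+c\,nt^2F(t),\qquad 2/\sqrt n\le t\le t_0 .
\end{equation}

\medskip\noindent\emph{Step 5: the tail.}
Put $G(x)=\PP(W_n\ge x\sigma_n)-\Pb(x)$. We have $S_n=\sum_{i\le n}\Pi_iS_n$, with $\|\Pi_iS_n\|_\infty\le2$ and $\sum_i\|\Pi_iS_n\|_\infty\le2n$. Azuma's inequality gives $\PP(W_n\ge x\sigma_n)\le e^{-x^2/32}$ for $x\ge0$. Use this for $x>8\sqrt{\ln n}$, and Theorem \ref{th2} for smaller $x$, noting that $\Psi_n(x)\le(1+x)^3\Psi_n(0)$. We get
\begin{equation}\label{G}
G(x)\le C\Psi_n(0)\quad(x<0),\qquad G(x)\le C\Psi_n(0)\,e^{-x^2/64}\quad(x\ge0).
\end{equation}

Let $z$ be in the range stated in the theorem, with $z_0$ large and $c$ small. Put $\lambda=z/128$ and $t=\lambda/(\sigma_n\sqrt n)$. Then (\ref{laplow}) applies and $nt^2F(t)\asymp\Psi_n(z)$. So $\E e^{\lambda W_n/\sigma_n}\ge e^{\lambda^2/2+\Gamma}$, where $\Gamma=c_1\Psi_n(z)$ and $c_1>0$ is a constant.

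Let $R$ be the positive part of the supremum in the theorem. In the identity
\[
\E e^{\lambda W_n/\sigma_n}-e^{\lambda^2/2}=\int_{-\infty}^\infty\lambda e^{\lambda x}G(x)\,dx,
\]
the interval $[0,z]$ contributes at most $(e^R-1)e^{\lambda^2/2}$. By (\ref{G}), the rest contributes at most $C\Psi_n(0)$, because $x^2/64\ge2\lambda x$ for $x\ge z$. Thus
\[
e^R\ge e^\Gamma-C\Psi_n(0)\,e^{-\lambda^2/2}.
\]
Since $\Psi_n(0)\le\Psi_n(z)$ and $z$ is large, the last term is at most $\Gamma/2$. Therefore $e^R\ge e^\Gamma-\Gamma/2\ge e^{\Gamma/2}$, that is, $R\ge\frac12c_1\Psi_n(z)$.

Finally, for each $a>0$, the point $z=ar_n$ lies in the stated range for large $n$, and $\Psi_n(ar_n)$ stays bounded away from zero. This proves the last assertion. \qed

\end{document}
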